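\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}{Lemma}
\newcommand{\hO}{\widehat{O}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\urc}{\mathcal{U}_{r,c}}
\newcommand{\cmax}{\|C\|_{\max}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}

\title{Exact Optimal Transport in Subpolynomial Depth,\\ with Almost-Linear Work on Rectangular Instances}
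\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport asks for the cheapest coupling of two distributions, supported on $n$ and $k\le n$ points. Jambulapati, Sidford and Tian solve it to additive error $\epsilon$ in $\tO(1/\epsilon)$ parallel depth and $\tO(nk/\epsilon)$ work. We give a randomized algorithm with depth $n^{o(1)}$ and work $(nk+\min\{n,k^2\}k^{\omega-1})\,n^{o(1)}$, both up to factors polylogarithmic in $1/\epsilon$. Here $\omega\le 9/4$ is the matrix multiplication exponent. The algorithm is exact on integer data. Its work is almost linear in the input size whenever $n\ge k^{9/4}$. On square instances the work is $n^{\omega+o(1)}$, and this bound extends to capacity constraints and to minimum-cost flow on $n$-vertex graphs. We obtain these results by computing approximate cuts algebraically in a nested time-expanded network, and then converting approximate cuts into exact flows.
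\end{abstract}

\section{Introduction}

Optimal transport compares probability distributions in a way that respects the geometry of the underlying space. Its instances in learning and statistics are large and dense, which has prompted a long search for algorithms that parallelize well \cite{Cut13,AWR17,JST19,LRZ23}.

Let $r\in\Delta^n$ and $c\in\Delta^k$ be probability vectors with $k\le n$, and let $C\in\mathbb{R}_{\ge0}^{n\times k}$. The problem is
\begin{equation}\label{eq:ot}
\opt=\min_{X\in\urc}\langle C,X\rangle,\qquad \urc=\{X\in\mathbb{R}^{n\times k}_{\ge0}: X\one=r,\ X^\top\one=c\}.
\end{equation}
A plan $X\in\urc$ is \emph{$\epsilon$-approximate} if its cost is at most $\opt+\epsilon$. We write $E=\cmax/\epsilon$ and assume $E\ge2$. Instances with $k\ll n$ arise when a large sample is coupled to a smaller set of centers.

\subsection{Our Contributions}

The main theorem of \cite{JST19} gives an $\epsilon$-approximate plan in depth $\tO(E)$ and work $\tO(nkE)$. (It is stated for $k=n$, with a note that it extends to rectangular matrices.) We remove the polynomial dependence on $E$ from both bounds. Our algorithm has
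\[
\text{depth }\ n^{o(1)}\operatorname{polylog}E\qquad\text{and work }\ \big(nk+\min\{n,k^2\}\,k^{\omega-1}\big)\,n^{o(1)}\operatorname{polylog}E,
\]
for arbitrary costs and marginals. With $\omega\le9/4$ \cite{Ope26,Li26}, this has three consequences.
\begin{enumerate}
\item If $n\ge k^{9/4}$, the work is $(nk)^{1+o(1)}$ and the depth is $n^{o(1)}$ at every inverse-polynomial accuracy. Both are optimal up to $n^{o(1)}$.
\item If $k=n$, the work is $n^{9/4+o(1)}$. This improves both the work and the depth of \cite{JST19} by polynomial factors once $E\ge n^{1/4+\Omega(1)}$.
\item The square bound survives arbitrary constraints $X_{ij}\le U_{ij}$ on integer data. In fact it holds for exact minimum-cost flow on dense $n$-vertex graphs.
\end{enumerate}

The result does not dominate earlier work in every regime. On square instances, the interior point method of \cite{BGJV25} does less work at depth $\tO(\sqrt n)$, and \cite{JST19} does less work when $E$ is well below $n^{\omega-2}$. Our square bound is almost linear only if $\omega=2$. The algorithm is also not a first-order method, and we make no claim that it is practical.

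Determinant methods give low depth, but they encode capacities and costs in unary. We avoid this with a recursively defined unit-capacity graph whose many copies of each subgraph share their random coefficients. Linear algebra on this graph then takes few matrix products. The price is that we get only a cut, and only within a factor $n^{o(1)}$. Three reductions repair this. The first uses sampling to shrink the number of capacity constraints, which gives the rectangular and dense bounds. The second obtains approximate flows from approximate cuts. The third boosts them to an exact optimum.

\subsection{Previous Work}

{\bf Optimal transport.} The analysis of Sinkhorn iteration in \cite{AWR17} gave work $\tO(n^2\operatorname{poly}E)$. The dependence on $E$ became linear in \cite{BJKS18,Qua19}, and \cite{JST19} matched it with a parallel first-order method based on area convexity \cite{She17}. Logarithmic factors were later removed in \cite{JT23}. Sequentially, the problem can be solved exactly in almost-linear time \cite{CKL22}. The interior point method of \cite{BGJV25} solves minimum-cost flow in work $\tO(m+n^{1.5})$ and depth $\tO(\sqrt n)$. Smaller polynomial depth at near-linear work is known for reachability and shortest paths on dense graphs \cite{ABPS26}.

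\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Year}&\textbf{Author}&\textbf{Work}&\textbf{Depth}&\textbf{Exact}\\\hline\hline
1993&\cite{OS93}&$(nk)^{O(1)}$&$\tO(1)$&Yes\\\hline
2019&\cite{JST19}&$\tO(nkE)$&$\tO(E)$&No\\\hline
2022&\cite{CKL22}&$(nk)^{1+o(1)}$&sequential&Yes\\\hline
2025&\cite{BGJV25}&$\tO(nk+n^{1.5})$&$\tO(\sqrt n)$&Yes\\\hline
2027&This work, $k=n$&$n^{\omega+o(1)}$&$n^{o(1)}$&Yes\\\hline
2027&This work, $n\ge k^{\omega}$&$(nk)^{1+o(1)}$&$n^{o(1)}$&Yes\\\hline
\end{tabular}
\caption{Bounds for \eqref{eq:ot}. Exact bounds are for polynomially bounded integer data.}
\end{table}

{\bf Algebraic algorithms.} Matching is in RNC \cite{KUW86,MVV87}, and unweighted perfect matching needs only $O(n^\omega)$ processors \cite{San08}. Orlin and Stein \cite{OS93} treat minimum-cost flow in polylogarithmic depth; \cite{BGJV25} records their work as $\tO(m^{\omega+4})$ on $m$ arcs. The sequential algebraic algorithm of \cite{GS13} takes time $\tO(W\Phi^\omega)$ for integer costs up to $W$ and total supply $\Phi$. After rounding an instance of \eqref{eq:ot}, this is $\tO(n^\omega E^{\omega+1})$.

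We use the classical link between ranks and disjoint paths \cite{Lin73}, in the network coding form of \cite{CLL13}. Reading a cut from a kernel is in the spirit of \cite{Che97}. Our graph combines time expansion \cite{FF58}, Zwick's scale-by-scale rounding of lengths \cite{Zwi02}, and a fractional version of the path sampling of \cite{UY91}.

{\bf Length-constrained flows.} Flows on paths with few arcs can be found in low depth by multiplicative weights \cite{HHS23}. Shortcuts that reduce the number of arcs were developed for undirected flows in \cite{HHL24}. Our shortcuts are directed, serve a single demand, and are learned by multiplicative weights on walks \cite{TW03}. Sampling capacities at geometrically spaced rates goes back to cut sparsification \cite{BK15}.

Our final boosting step is a form of scaling \cite{GT90}, with the flow rounding of \cite{Coh95}. The closest earlier statement is the exact-to-approximate reduction of \cite{HJS26}. Its oracle returns both a flow and a dual solution, with cost ratio $1+o(1)$. Our basic oracle returns no flow, and may lose a factor $n^{o(1)}$ in length as well as in congestion.

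\section{Overview}

Section~\ref{sec:form} states the results and the flow problem behind them. Section~\ref{sec:not} fixes notation and lists the results we quote.

\subsection{Flow formulation}\label{sec:form}

\begin{theorem}[Optimal transport]\label{thm:ot}
There is a randomized algorithm that, with high probability, finds an $\epsilon$-approximate plan for \eqref{eq:ot} in depth $n^{o(1)}\operatorname{polylog}E$ and work
\[
\big(nk+\min\{n,k^2\}\,k^{\omega-1}\big)\,n^{o(1)}\operatorname{polylog}E.
\]
If $Mr$, $Mc$ and $C$ have integer entries at most $M$, it finds an optimal plan within the same bounds, with $M$ in place of $E$.
\end{theorem}

\begin{theorem}[Minimum-cost flow]\label{thm:mcf}
Consider a feasible minimum-cost flow instance with $n$ vertices, $m\ge n$ arcs, and integer costs, capacities and demands of magnitude at most $M$. With high probability, an optimal flow can be found in work $(m+n^\omega)\,m^{o(1)}\operatorname{polylog}M$ and depth $m^{o(1)}\operatorname{polylog}M$.
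\end{theorem}

In the residual graph of a transport plan, the mass that row $i$ sends to column $j$ can be moved to any other column. We model this by a set of arcs that leave $j$ and share one capacity. The rows then need not be vertices.

\begin{definition}[Networks, flows and cuts]\label{def:net}
A \emph{network} is a directed multigraph on a vertex set $V\ni s,t$, with lengths $\ell_e\ge0$, whose arcs are partitioned into \emph{bundles}. The arcs of a bundle $B$ have a common tail and share a capacity $u_B\in(0,\infty]$. A bundle with more than one arc is \emph{wide}.

For a distribution $f$ on walks, the \emph{load} $f(B)$ is the expected number of steps that use an arc of $B$. A \emph{$\Gamma$-flow} is a distribution on $s$--$t$ walks with expected length at most $\Gamma$ and $f(B)\le\Gamma u_B$ for all $B$. It is output as its vector of arc loads.

For $\pi\in[0,1]^V$, the \emph{excess} of $e=(v,w)$ is $\ex_e=(\pi_w-\pi_v-\ell_e)^+$, and $\ex_B=\max_{e\in B}\ex_e$. We call $\pi$ a \emph{cut} if $\pi_s=0$, $\pi_t=1$, and its \emph{cost} $\sum_Bu_B\,\ex_B$ is at most $1/4$.
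\end{definition}

For a network with at most $m$ vertices and arcs, and with $\beta$ wide bundles, put
\[
\cW=m+\big(|V|+\min\{\beta,|V|^2\}\big)\,|V|^{\omega-1}.
\]

\begin{theorem}[Cut or flow]\label{thm:cutflow}
For some $\Lambda=m^{o(1)}$, there is an algorithm with work $\hO(\cW)$ and depth $\hO(1)$ that returns either a $\Lambda$-flow or a cut whose entries are multiples of $m^{-4}$.
\end{theorem}

Section~\ref{sec:main} proves Theorem~\ref{thm:cutflow}. Section~\ref{sec:round} derives Theorems~\ref{thm:ot} and~\ref{thm:mcf} from it.

\subsection{Notation}\label{sec:not}

We write $a^+=\max(a,0)$ and set $\infty\cdot0=0$. Paths are simple, while walks need not be. The size bound $m$ is a power of two that exceeds both a large constant and the bit length of the input numbers. Rational inputs are given over a common denominator. The notation $\hO$ hides $m^{o(1)}$ and a polynomial in the bit length.

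We work on a PRAM with $O(\log m)$-bit words. Real inputs to \eqref{eq:ot} are touched only in an initial and a final rounding step. All guarantees hold with high probability, meaning failure probability at most $m^{-a}$ for any desired constant $a$. We use standard near-linear work, polylogarithmic depth routines for sorting, spanning forests, Euler tours and maximal matching \cite{JaJ92,Lub86}.

The exponent $\omega$ is that of characteristic zero. A rational bilinear algorithm has logarithmic depth and remains valid modulo every large prime. We quote three further results.

\begin{fact}[\cite{KP92}]\label{fact:kp}
The rank and a kernel basis of an $R\times R$ matrix over a finite field can be found by a randomized algorithm with $R^{\omega+o(1)}$ field operations and polylogarithmic depth.
\end{fact}

\begin{fact}[\cite{Zwi02,KS97,RHM23}]\label{fact:sssp}
In an $n$-vertex digraph with polynomially bounded nonnegative integer lengths, exact distances from one source can be found in work $n^{\omega+o(1)}$ and polylogarithmic depth.
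\end{fact}

Indeed, \cite{RHM23,KS97} reduce this problem to polylogarithmically many computations of $(1+O(1/\log n))$-approximate distances. Each of those takes polylogarithmically many matrix products \cite{Zwi02}.

\begin{fact}[Lemma 7 in \cite{AWR17}]\label{fact:awr}
Given $X\ge0$ whose entries sum to one, in $O(nk)$ work and logarithmic depth one can find $\hat X\in\urc$ with $\|\hat X-X\|_1\le2(\|X\one-r\|_1+\|X^\top\one-c\|_1)$.
\end{fact}

\section{Main Algorithm}\label{sec:main}

Section~\ref{sec:nested} finds approximate cuts when the capacities lie on vertices. Section~\ref{sec:bundle} extends this to bundles, and Section~\ref{sec:flows} recovers flows. Three proofs are deferred to Appendix~\ref{app:main}.

\subsection{Nested Time Expansion}\label{sec:nested}

A \emph{vertex network} is a simple digraph with arc lengths, terminals $s,t$, and capacities $u_v\in(0,\infty]$ on the other vertices. Flows are defined as before, with loads counting visits to vertices. Some non-terminals are marked \emph{minor}, and all other vertices are \emph{major}. Every out-neighbor of a minor vertex $x$ must be a major non-terminal of capacity at most $u_x$.

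\begin{proposition}[Vertex capacities]\label{prop:vertex}
Consider a vertex network with $z\le m$ vertices, $\nu$ of them major. For some $\Gamma_0=2^{O(\sqrt{\log m}\log\log m)}$, in work $\hO(z\nu^{\omega-1})$ and depth $\hO(1)$ one can do one of the following:
\begin{enumerate}
\item correctly report that a $\Gamma_0$-flow exists; or
\item return prices $\lambda_v\ge0$ with $\sum_vu_v\lambda_v\le1$, such that $\ell(P)+\lambda(P)\ge1$ for every $s$--$t$ path $P$. The prices are multiples of $m^{-2}$ and are supported on non-terminals of capacity at most $1$.
\end{enumerate}
\end{proposition}

Let $h=2^{\lceil\sqrt{\log_2m}\rceil}$, and let $R=h^L$ be the least power of $h$ with $R\ge20\nu$. Then $L=O(\sqrt{\log m})$ and $R\le20\nu h\le m^2$. Replace each terminal by $R$ major copies with the same arcs. Put $\bar u_v=\min(u_v,1)$ and define the \emph{class}
\[
\cl(v)=\min\{L,\lfloor\log_h(1/\bar u_v)\rfloor\},
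\]
with $\cl(v)=L$ for the terminal copies. Let $V_i$ consist of all major vertices and the minor vertices of class at least $i$. A vertex $v\in V_{i-1}$ with $\cl(v)<i$ is a \emph{junction at level $i$}.

For each level $i\le L$ and length budget $a$, we define an acyclic graph $\cN_i(a)$. It has an \emph{in-port} and an \emph{out-port} labelled $v$ for every $v\in V_i$.
\begin{itemize}
\item $\cN_0(a)$ has an arc from the in-port $v$ to the out-port $w$ whenever $(v,w)$ is an arc of length at most $a$.
\item For $i\ge1$, $\cN_i(a)$ contains a \emph{child} $(\tau,d)$ for every power of two $d\in[1,h]$ and every integer $0\le\tau\le5h-d$. The child is a separate copy of $\cN_{i-1}(ad/h)$, which we think of as occupying the time interval $[\tau,\tau+d]$.

For $v\in V_i$, arcs lead from the in-port $v$ to the in-port $v$ of every child, and from the out-port $v$ of every child to the out-port $v$. For each junction $v$ at level $i$, arcs lead from the out-port $v$ of each child $(\tau,d)$ to the in-port $v$ of each child $(\tau+d,d')$.
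\end{itemize}
Let $\cN=\cN_L(1)$. Let $\cS$ be its in-ports labelled by copies of $s$, and $\cT$ its out-ports labelled by copies of $t$. A \emph{separator} is a set of nodes meeting every $\cS$--$\cT$ path. Each graph has at most $Q=5h(1+\log_2h)$ children, so $\cN$ contains at most $Q^{L-i}$ copies of level $i$.

\begin{lemma}[Large separators give flows]\label{lem:sound}
If every separator has at least $R/20$ nodes, then a $\Gamma_0$-flow exists for $\Gamma_0=40h(Q/h)^L$.
\end{lemma}
\begin{proof}
By Menger's theorem there are at least $R/20$ node-disjoint $\cS$--$\cT$ paths. By induction on $i$, a path from in-port $v$ to out-port $w$ of $\cN_i(a)$ projects to a $v$--$w$ walk of length at most $5^ia$. So the disjoint paths project to $s$--$t$ walks of length at most $5^L\le\Gamma_0$.

Each interior visit to $v$ uses a junction arc at a level above $\cl(v)$. There are thus none if $\cl(v)=L$. Otherwise, each visit consumes an out-port $v$ of level at least $\cl(v)$, and $h^{-\cl(v)}\le hu_v$. The total number of visits is therefore at most
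\[
2Q^{L-\cl(v)}\le2(Q/h)^L\,R\,h\,u_v.
\]
The uniform distribution on the walks is a $\Gamma_0$-flow.
\end{proof}

\begin{lemma}[Small separators give prices]\label{lem:complete}
Let $Y$ be a separator with $|Y|\le R/20$, and let $y_v$ count its nodes labelled $v$. For non-terminals define
\[
\lambda'_v=\big(y_v+\one[v\text{ is major}]\big)\,h^{\cl(v)}/R.
\]
Then the prices $\lambda_v=2\lambda'_v\cdot\one[u_v\le1]$ are as in Proposition~\ref{prop:vertex}.
\end{lemma}
\begin{proof}
Fix an $s$--$t$ path $P$ with $\ell(P)\le1$; longer paths need no argument. We embed $P$ in $\cN$ at random. First replace its ends by uniformly random terminal copies.

\emph{Break points.} Let $Z_0$ be the vertex set of $P$. To form $Z_i\subseteq Z_{i-1}$, keep every vertex of class at least $i$. Also number the major vertices of $Z_{i-1}$ along $P$, and keep those in one uniformly random residue class modulo $h$. Then $Z_i\subseteq V_i$, every dropped vertex is a junction at level $i$, and
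\[
\Pr[v\in Z_i]\le h^{\cl(v)-i}.
\]
Call the subpaths between consecutive vertices of $Z_i$ the \emph{pieces} of level $i$. If a minor vertex lies in $Z_i$, then its successor on $P$ is major and of no smaller class, so it lies in $Z_i$ too. Hence each piece of level $i$ consists of at most $2h$ pieces of level $i-1$.

The embedding \emph{fails} if $Z_L$ contains a non-terminal. It then contains a major one, so failure has probability at most $\sum h^{\cl(v)}/R$, summed over the major interior vertices of $P$.

\emph{Placement.} Otherwise $P$ is a single piece of level $L$, which we place in $\cN$. Suppose a piece of level $i\ge1$ and length at most $a$ has been placed in a copy of $\cN_i(a)$. Let its subpieces have lengths $\ell_1,\ell_2,\dots$, and let $d_j\in[1,h]$ be the least power of two with $\ell_j\le ad_j/h$. Then
\[
\sum_jd_j\le\sum_j(1+2h\ell_j/a)\le4h.
\]
Choose a fresh uniform $\tau\in\{0,\dots,h-1\}$, and place subpiece $j$ in the child $(\tau+d_1+\dots+d_{j-1},\,d_j)$. Continuing down to level $0$ produces an $\cS$--$\cT$ path.

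Given the break points, a piece of level $i$ lands in any fixed copy with probability at most $h^{i-L}$. At most one piece of level $i$ starts at $v$, and at most one ends there. So a fixed port of level $i$ labelled by an interior vertex $v$ is used with probability at most
\[
h^{\cl(v)-i}\,h^{i-L}=h^{\cl(v)}/R.
\]
A port labelled by a terminal copy is used with probability at most $1/R$. The embedding either fails or meets $Y$, so $1\le\lambda'(P)+1/20$.

Finally, $\bar u_vh^{\cl(v)}\le1$ gives $\sum_v\bar u_v\lambda'_v\le(|Y|+\nu)/R\le1/10$. Hence $\sum_vu_v\lambda_v\le1/5$, and the vertices with $u_v>1$ contribute at most $1/10$ to $\lambda'(P)$. Thus $\lambda(P)\ge2(1-3/20)\ge1$.
\end{proof}

\begin{lemma}[Computing a separator]\label{lem:compute}
A minimum separator of $\cN$ can be found in work $\hO(z\nu^{\omega-1})$ and depth $\hO(1)$.
\end{lemma}

The three lemmas prove Proposition~\ref{prop:vertex}.

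\subsection{From Bundles to Vertex Capacities}\label{sec:bundle}

\begin{proposition}[Cut oracle]\label{prop:oracle}
For some $\Gamma=2^{O(\sqrt{\log m}\log\log m)}$, given a network, in work $\hO(\cW)$ and depth $\hO(1)$ one can either return a cut whose entries are multiples of $m^{-4}$, or correctly report that a $\Gamma$-flow exists.
\end{proposition}

Discard loops and arcs of length at least $1$, which never have excess. Round lengths below $1/m$ to zero, and round the others down to powers of two. A cut for the rounded lengths is a cut for the original ones. A path of rounded length $a$ has original length at most $2a+1$. So it suffices to treat the rounded lengths. The \emph{type} of an arc is the pair of its head and its length; there are $O(|V|\log m)$ types.

We build a random vertex network $H$. It contains $V$, with infinite capacities, and the arcs of all bundles with $u_B\ge1$. Let $\sigma$ be a large constant multiple of $\log m$. For each power of two $\kappa\in[m^{-2},1]$, called a \emph{scale}, do the following.
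\begin{enumerate}
\item For each $v\in V$, add vertices $v^+_\kappa$ and $v^-_\kappa$ of capacity $\sigma\kappa$, and zero-length arcs $(v,v^+_\kappa)$ and $(v^-_\kappa,v)$.
\item Sample each bundle with $u_B<1$ independently, with probability $\min(1,u_B/\kappa)$.
\item For each arc $e=(v,w)$ of a sampled bundle, add $(v^+_\kappa,w)$ with length $\ell_e$. If the bundle is not wide, also add $(v,w^-_\kappa)$ with length $\ell_e$.
\item For each $v$, find a maximal matching between the sampled wide bundles with tail $v$ and the types, where a bundle is adjacent to the types of its arcs. Each matched bundle $B$ gets a minor vertex $x$ of capacity $\sigma\max(\kappa,u_B)$. Add a zero-length arc $(v,x)$, and an arc $(x,w^-_\kappa)$ of length $\ell_e$ for every $e=(v,w)\in B$.
\end{enumerate}
Among parallel arcs keep a shortest one. Then $H$ has $O(|V|\log m)$ major vertices and $O(\min\{\beta,|V|^2\}\log^2m)$ minor vertices. We apply Proposition~\ref{prop:vertex} to $H$ with size bound $m^2$.

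\begin{lemma}[Prices in the sample give a cut]\label{lem:sample}
With high probability, the following holds for all prices $\lambda$ on $H$ as in Proposition~\ref{prop:vertex}. Let $\pi_v$ be the minimum of $1$ and the distance from $s$ to $v$ in $H$ under $\ell+\lambda$. Then $(\pi_v)_{v\in V}$ is a cut.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Make $O(\log m)$ independent trials. If one of them returns prices, output the cut of Lemma~\ref{lem:sample}. To compute it, note that $H$ has only $O(m\log m)$ routes between vertices of $V$ whose interior avoids $V$. Replace each by an arc, which leaves a shortest path problem on $V$ with lengths that are multiples of $m^{-4}$ and may be capped at $1$. If $|V|\ge m^{1/3}$, use Fact~\ref{fact:sssp}. Otherwise, repeated min-plus squaring takes $\tO(m)$ work.

If no trial returns prices, report that a flow exists. With high probability this happens only if $H$ has a $\Gamma_0$-flow with probability at least $1/2$. For each such outcome of $H$, fix a $\Gamma_0$-flow on paths and project it to the given network. A bundle with $u_B\ge1$ receives load at most $1$, since a path visits its tail at most once. Any other bundle receives load at most $2\Gamma_0\sigma\max(\kappa,u_B)$ from each scale at which it was sampled. Its sampling probability times $\max(\kappa,u_B)$ equals $u_B$. Averaging over these outcomes therefore gives an $O(\Gamma_0\sigma\log m)$-flow.
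\end{proof}

\subsection{From Cuts to Flows}\label{sec:flows}

The oracle reports that a flow exists without producing one. We use its cuts to learn shortcuts, until some flow uses so few arcs that it can be found directly.

Add a loop at $t$ of length zero and infinite capacity. Let $\Gamma$ be an integer for which Proposition~\ref{prop:oracle} holds at all sizes up to $m^2$, and set
\[
g=2^{\lceil\log_2^{3/4}m\rceil},\qquad q=16\Gamma g,\qquad N=\Theta(q^4m\log m),
\]
with a large constant in $N$. A network is \emph{$\mu$-short} if it has a $1$-flow all of whose walks have length at most $1/4$ and at most $\mu q$ arcs. To \emph{rescale} a network, multiply its capacities by $2\Gamma$ and divide its lengths by $8\Gamma$.

We maintain arc weights $w_e$, initially $1$, and the distribution $p(P)\propto\prod_{e\in P}w_e$ on walks with exactly $q$ arcs. The walks range either over all such walks or over those from $s$ to $t$. An \emph{update} by $\rho$ multiplies each $w_e$ by $1+\rho_e/(36q^4)$. We write $\rho(P)=\sum_{e\in P}\rho_e$.

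\begin{lemma}[Multiplicative weights on walks]\label{lem:mw}
Fix a distribution $p^*$ on the same set of walks. If every update satisfies $|\rho_e|\le3q$ and $\Ex_{p^*}\rho-\Ex_p\rho\ge1$, then there are $O(q^5\log m)$ updates. In a network of size $\hO(m)$, we can compute the loads of $p$ and draw $N$ samples from it in work $\hO(m)$ and depth $\hO(1)$.
\end{lemma}

A \emph{shortcut} for a path is a new one-arc bundle with the same endpoints and length.

\begin{lemma}[Hop reduction]\label{lem:hop}
Let $\mu\in[g,gm]$ be a power of $g$. Let $G$ be a $\mu$-short network of size $m^{1+o(1)}$, with at most $m$ bundles of capacity below $\mu/N$. In work $\hO(\cW)$ and depth $\hO(1)$ one can find at most $N$ paths such that:
\begin{enumerate}
\item each bundle $B$ is used by $O(\log m)\cdot u_BN/\mu$ of them; and
\item adding their shortcuts, each of capacity $\mu/N$, and rescaling gives a $(\mu/g)$-short network.
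\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=1/(8\mu)$, and let $p$ range over all $q$-arc walks. In each round, let $\cO$ be the union of the bundles with $p(B)>2u_B/\mu$ or $u_B<\mu/N$. Draw $N$ walks from $p$, keep those that avoid $\cO$, and erase their loops. Add their shortcuts to $G$, increase every length by $\eta$, and call the oracle.

\emph{The oracle reports a flow.} We stop and return this round's paths. A bundle outside $\cO$ is used at most once by each path, and by at most $2u_BN/\mu$ paths in expectation. Since $u_BN/\mu\ge1$, a Chernoff bound gives the first claim. For the second, condition the $\Gamma$-flow on its walk having increased length at most $2\Gamma$. This at most doubles the loads, and each remaining walk has at most $2\Gamma/\eta=(\mu/g)q$ arcs.

\emph{The oracle returns a cut $\pi$.} We discard the shortcuts. For $e=(v,w)$, let $\gamma_e$ be $(\pi_w-\pi_v-\ell_e)/\eta$ clipped to $[-q,1]$. We update by
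\[
\rho_e=\gamma_e-2q\cdot\one[e\in\cO].
\]
To apply Lemma~\ref{lem:mw}, take a flow showing that $G$ is $\mu$-short. Pad its walk to exactly $\mu q$ arcs with the loop at $t$, and split it into $\mu$ segments of $q$ arcs. Let $p^*$ be the law of a uniformly random segment, so that $p^*(B)\le u_B/\mu$.

Write the cost of $\pi$ as $K_1+K_2\le1/4$, where $K_1$ comes from $G$ and $K_2$ from the shortcuts. Excesses refer to the increased lengths. We have $\eta\gamma_e\ge\pi_w-\pi_v-\ell_e-\ex_e$. Summing along the flow gives
\begin{equation}\label{eq:comp}
\Ex_{p^*}\gamma\ \ge\ \frac{1-1/4-K_1}{\mu\eta}\ =\ 6-8K_1.
\end{equation}

Consider a kept walk $P$ from $v$ to $w$. If one of its arcs was clipped from below, then $\gamma(P)<0$. Otherwise $\eta\gamma(P)\le\pi_w-\pi_v-\ell(P)$. In both cases, $\eta\gamma(P)$ is at most $\eta$ plus the excess of its shortcut. Hence
\[
\frac1N\sum_{P\text{ kept}}\gamma(P)\le1+8K_2.
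\]
The function $\gamma(P)\one[P\text{ avoids }\cO]$ takes values in $[-q^2,q]$. It changes by at most $1/4$ when $\pi$ moves by $\eta/(8q)$ in $\ell_\infty$. The set $\cO$ was fixed before sampling. So Hoeffding's inequality, over a net of $m^{O(|V|)}$ vectors, shows that its sample mean is within $1$ of its expectation for all $\pi$ at once. Thus
\begin{equation}\label{eq:learn}
\Ex_p\big[\gamma(P)\one[P\text{ avoids }\cO]\big]\le2+8K_2.
\end{equation}

The definition of $\cO$ gives $p^*(\cO)\le p(\cO)/2+m/N$, and $m/N\le1/(2q)$. By \eqref{eq:comp},
\[
\Ex_{p^*}\rho\ge5-8K_1-q\,p(\cO).
\]
Walks that meet $\cO$ contribute at most $q\,p(\cO)$ to $\Ex_p\gamma$. By \eqref{eq:learn},
\[
\Ex_p\rho\le2+8K_2-q\,p(\cO).
\]
The difference is at least $3-8(K_1+K_2)\ge1$. Lemma~\ref{lem:mw} now bounds the number of rounds by $m^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutflow}]
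Call the oracle, and return its cut if it gives one. Otherwise a $\Gamma$-flow exists. Conditioning on length at most $2\Gamma$ and erasing loops shows that the rescaled network is $g^J$-short, where $J=\lceil\log_gm\rceil=O(\log^{1/4}m)$.

Apply Lemma~\ref{lem:hop} for $\mu=g^J,g^{J-1},\dots,g$. Capacities only grow and $\mu$ only falls, so earlier shortcuts always have capacity at least $\mu/N$. Thus only original bundles can lie below that threshold. The size stays $O(m+JN)=m^{1+o(1)}$, and $V$ and $\beta$ do not change. We end with a $1$-short network.

In that network, delete the arcs longer than $1/4$. Let $p$ range over $q$-arc $s$--$t$ walks, and let $p^*$ be the short flow padded to $q$ arcs. In each round, let $\cO$ be the union of the bundles with $p(B)>2u_B$.
\begin{itemize}
\item If $p(\cO)>1/2$, update by $\rho_e=-4\cdot\one[e\in\cO]$.
\item Otherwise, if $\Ex_p\ell>1$, update by $\rho_e=-2\ell_e$.
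\item Otherwise stop. Then $p$ conditioned on avoiding $\cO$ is a $4$-flow, whose loads we get by setting the weights on $\cO$ to zero.
\end{itemize}
Both updates satisfy the hypothesis of Lemma~\ref{lem:mw}, because $p^*(\cO)\le p(\cO)/2$ and $\Ex_{p^*}\ell\le1/4$. So we stop within $m^{o(1)}$ rounds.

Finally undo the stages in reverse order, replacing each shortcut by its path. By Lemma~\ref{lem:hop}, each stage turns a $K$-flow into an $O(\Gamma K\log m)$-flow. The result is a $\Lambda$-flow for
\[
\Lambda=O(\Gamma\log m)^{J+1}=2^{O(\log^{3/4}m\,\log\log m)}.\qedhere
\]
\end{proof}

\section{Boosting and Rounding to $\urc$}\label{sec:round}

Consider a feasible instance $\min\{d^\top x: Ax=b,\ 0\le x\le U\}$, where $(Ax)_v$ is the net inflow at $v$. The data are integers of magnitude at most $M$, except that $U_e=\infty$ is allowed. We assume $d\ge0$, since a finite-capacity arc of negative cost can be saturated and reversed. For potentials $y$, let $d^y=d-A^\top y$ and
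\[
D(y)=b^\top y-\sum_eU_e(-d^y_e)^+,\qquad \gap(x,y)=\sum_e\Big(x_e(d^y_e)^++(U_e-x_e)(-d^y_e)^+\Big).
\]
Whenever $0\le x\le U$ and $D(y)$ is finite, $\gap(x,y)\ge0$ and
\begin{equation}\label{eq:gap}
D(y)=d^\top x+(b-Ax)^\top y-\gap(x,y).
\end{equation}
In particular $D(y)\le\opt$.

Let $F=\frac12\|b-Ax\|_1$, and let $\phi$ be the power of two in $[F,2F)$. For $\delta>0$, the \emph{residual network} has new terminals $s,t$ and the following one-arc bundles, omitting those of capacity zero.
\begin{itemize}
\item Each arc $e$ gives a forward arc of capacity $(U_e-x_e)/F$ and length $(d^y_e)^+\phi/\delta$. It also gives a backward arc of capacity $x_e/F$ and length $(-d^y_e)^+\phi/\delta$.
\item Each vertex $v$ gives a zero-length arc of capacity $|(b-Ax)_v|/F$. This arc is $(s,v)$ if $(b-Ax)_v<0$, and $(v,t)$ otherwise.
\end{itemize}

We need one rounding lemma, proved in Appendix~\ref{app:round}. Its first part is due to Cohen \cite{Coh95}.

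\begin{lemma}[Cycle rounding]\label{lem:euler}
Let $x\ge0$ have entries in $2^{-j}\mathbb{Z}$, and fix an affine objective. In work $\hO(m)$ and depth $\hO(1)$ one can find $x'\ge0$ with $Ax'=Ax$, no larger objective, and the following property in either case.
\begin{enumerate}
\item If $Ax$ is integral, then $x'$ can be taken integral with $\lfloor x\rfloor\le x'\le\lceil x\rceil$.
\item If the graph is that of \eqref{eq:ot}, then $x'$ can be taken in $2^{-j}\mathbb{Z}$ with $O(n\log(2+2^j\|x\|_1))$ nonzero entries.
\end{enumerate}
\end{lemma}

Let $\zeta$ be the largest power of two that is at most $1/(8m\Lambda)$.

\begin{algorithm}[ht]
\caption{$\texttt{Phase}(y,\delta)$: improves the potentials, or nearly meets the demands}\label{alg:phase}
\begin{algorithmic}
\STATE Set $x_e\gets U_e$ if $d^y_e<0$, and $x_e\gets0$ otherwise.
\WHILE{$F>1/4$}
\STATE Apply Theorem~\ref{thm:cutflow} to the residual network.
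\STATE If it gives a cut $\pi$, \textbf{return} $y'=y+(\delta/\phi)\pi$.
\STATE Otherwise augment $x$ by $F/\Lambda$ times the flow.
\STATE Round $x_e$ to a multiple of $\zeta$: down if $d_e^y\ge0$, and up otherwise.
\ENDWHILE
\STATE \textbf{return} $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One phase]\label{lem:phase}
Suppose $D(y)$ is finite. Algorithm~\ref{alg:phase} makes at most $I=O(\Lambda\log(mM))$ iterations. If it returns $y'$, then $D(y')\ge D(y)+3\delta/8$. If it returns $x$, then one use of Lemma~\ref{lem:euler} gives a feasible integral flow of cost less than $D(y)+3I\delta$.
\end{lemma}
\begin{proof}
Initially $\gap(x,y)=0$ and $F=O(mM)$. An augmentation respects all residual capacities, so it lowers $F$ by $F/\Lambda$. It raises the gap by at most $(F/\Lambda)\cdot\Lambda\delta/\phi\le\delta$. Rounding does not raise the gap, and raises $F$ by at most $m\zeta\le F/(2\Lambda)$. This bounds the number of iterations, and shows that $\gap(x,y)\le I\delta$ throughout.

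Suppose a cut $\pi$ is found. Let $K_1$ be its cost on the terminal arcs and $K_2$ its cost on the rest. Then $(b-Ax)^\top\pi=F(1-K_1)$. For $e=(v,w)$, put $a=d^y_e$ and $\Delta=(\delta/\phi)(\pi_w-\pi_v)$, so that $d^{y'}_e=a-\Delta$. We have
\[
(\Delta-a)^+-(-a)^+\le(\Delta-a^+)^+,\qquad(a-\Delta)^+-a^+\le(-\Delta-(-a)^+)^+.
\]
The right sides are $\delta/\phi$ times the excesses of the forward and backward arcs. So the gap grows by at most $(\delta/\phi)FK_2$. By \eqref{eq:gap},
\[
D(y')-D(y)\ge(\delta F/\phi)(1-K_1-K_2)\ge3\delta/8.
\]

Suppose instead that $F\le1/4$. Meet the remaining demands through dummy arcs to and from a new vertex; these carry $2F\le1/2$ in total. Apply Lemma~\ref{lem:euler}(1), with objective $\gap(x,y)$ plus $3I\delta$ times the total dummy flow. The objective is below $3I\delta$. So the integral result has no dummy flow, and its gap is below $3I\delta$. Now use \eqref{eq:gap}.
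\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mcf}]
Start with $y=0$ and the least power of two $\delta\ge m^2M^2$. Then $\opt-D(y)\le\delta$. Repeat Algorithm~\ref{alg:phase}, updating $y$, until it yields a flow. Then halve $\delta$ and continue.

After each halving $\opt-D(y)\le6I\delta$, so each value of $\delta$ takes at most $16I+1$ phases. Stop once a flow is obtained with $3I\delta\le1$. Its cost is an integer below $\opt+1$, so it is optimal.

In total there are $O(I^2\log(mM))=\hO(1)$ calls to Theorem~\ref{thm:cutflow}, each with $\beta=0$. The vectors $x$ and $y$ remain dyadic, with $O(\log(mM))$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ot}]
First take integer data. Run the same algorithm on the complete bipartite graph, with infinite capacities from rows to columns. We make two changes. After each augmentation and rounding, we apply Lemma~\ref{lem:euler}(2) with the gap as objective, so that $x$ has $\hO(n)$ nonzero entries. We also eliminate the rows from each residual network, as follows.

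Since $D(y)$ is finite, $d^y\ge0$. So $x$ starts at zero and is rounded down, and no row ever ships more than its supply. Hence the only arcs leaving a row $i$ are the infinite-capacity arcs $(i,j)$, and every arc $e=(v,i)$ entering it has length zero. Replace $e$ by a bundle of the same capacity, containing an arc $(v,j)$ of length $\ell_{ij}$ for every column $j$.

A flow in the new network is a flow in the old one. A cut extends at the same cost, by setting $\pi_i=(\max_j(\pi_j-\ell_{ij}))^+$. The new network has $k+2$ vertices, $\hO(n)$ bundles and $\hO(nk)$ arcs. Therefore
\[
\cW=\hO\big(nk+\min\{n,k^2\}k^{\omega-1}\big),
\]
which proves the exact statement.

For general data, put $M=\lceil9nE\rceil$. By rounding prefix sums, find distributions $r',c'$ with entries in $\frac1M\mathbb{Z}$, each within $n/M$ of $r,c$ in $\ell_1$. Solve the instance with these marginals and costs $\lfloor MC/\cmax\rfloor$ exactly, and apply Fact~\ref{fact:awr} to the result.

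By the same fact, changing the marginals raises the optimum by at most $4n\cmax/M$. Rounding the costs loses at most $\cmax/M$, and the final step loses at most $4n\cmax/M$. The total loss is at most $\epsilon$.
\end{proof}

\appendix

\section{Missing proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
The budgets that occur are powers of two in $[1/R,1]$. So there are only $O(L\log m)$ distinct graphs $\cN_i(a)$. For each of them, give a new variable to every arc that does not lie inside a child. All copies of the same graph use the same variables. Work over $\mathbb{F}_\wp$ for a large prime $\wp=m^{O(1)}$. Let $\mathbf W$ be the weighted adjacency matrix of $\cN$, and put $\mathbf T=(\mathbf I-\mathbf W)^{-1}$. For node sets $S,T$, let $\xi(S,T)$ be the largest number of node-disjoint $S$--$T$ paths.

\emph{Sharing variables causes no cancellation.} We claim that a square submatrix of $\mathbf I-\mathbf W$ is nonsingular whenever its nonzero pattern contains a perfect matching. We prove this for every $\cN_i(a)$, by induction on $i$.

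The matrix has a block diagonal part, with one block for each child and an identity block for the ports. Every other nonzero entry carries a new variable that occurs nowhere else in the matrix. Fix a perfect matching of the submatrix, and consider the product of the new variables it uses. In the determinant, the coefficient of this monomial is, up to sign, the minor of the block diagonal part on the remaining rows and columns. The rest of the matching shows that this minor splits into square blocks, each with a perfect matching. By induction it is a product of nonzero polynomials, which proves the claim.

Since $\cN$ is acyclic, $\det(\mathbf I-\mathbf W)=1$. For $|S|=|T|$, Jacobi's identity gives
\[
\det\mathbf T[S,T]=\pm\det(\mathbf I-\mathbf W)[T^c,S^c].
\]
A perfect matching on the right assigns to each node outside $T$ either itself or a successor, bijectively onto the nodes outside $S$. Such a matching exists exactly when $\xi(S,T)=|S|$. Therefore $\operatorname{rank}\mathbf T[S,T]=\xi(S,T)$ for all $S,T$.

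Now substitute independent uniform values for the variables. By the Schwartz--Zippel lemma, with high probability the equality persists for $(\cS,\cT)$ and for all pairs $(\cS,\cT\cup\{w\})$.

\emph{A kernel vector reveals a separator.} For a node set $Z$ disjoint from $\cT$, let $\partial Z$ consist of the nodes outside $Z$ that lie in $\cS$ or have an in-neighbor in $Z$. This is a separator, and Menger's theorem gives $\xi(\cS,\cT)=\min_Z|\partial Z|$.

The function $|\partial Z|$ is a coverage function minus $|Z|$, so it is submodular. Hence one minimizer $Z^*$ is contained in all the others. It follows that $w\in Z^*$ exactly when $\xi(\cS,\cT\cup\{w\})>\xi(\cS,\cT)$. Equivalently, the column $\mathbf T[\cS,w]$ lies outside the column span of $\mathbf T[\cS,\cT]$.

Draw $\psi$ uniformly from the left kernel of $\mathbf T[\cS,\cT]$. With high probability, $Z^*$ is the support of the \emph{signal} $\psi^\top\mathbf T[\cS,\cdot]$. It remains to compute this signal and $\partial Z^*$.

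\emph{Transfer matrices.} Let $\mathbf T_{i,a}$ be the matrix of path sums from the in-ports to the out-ports of $\cN_i(a)$. Consider a path from the in-port of a minor vertex $x\in V_i$. The second vertex of its projection has class at least $\cl(x)\ge i$, so it is not a junction at any level up to $i$. The projection is thus a single arc, ending at a major vertex, and the path enters at most one child.

This has two consequences. First, the minor rows of $\mathbf T_{i,a}$ are sums of diagonally rescaled rows of its children's matrices, and cost $\hO(z\nu)$ to compute. Second, the minor--minor block of $\mathbf T_{i,a}$ is zero. There are $\hO(\nu)$ major labels. So multiplying $\hO(\nu)$ row vectors by $\mathbf T_{i,a}$ takes $\hO(z/\nu)$ square products of dimension $\hO(\nu)$, for work $\hO(z\nu^{\omega-1})$.

Given $\hO(\nu)$ vectors on the in-ports of $\cN_i(a)$, we can therefore push them through the children in order of $\tau$. This gives their values on all ports of all children, and on the out-ports. It takes $Q$ such multiplications, in $5h$ parallel steps. Pushing the unit vectors of the major ports gives the major rows of $\mathbf T_{i,a}$. We compute all the matrices in this way from level $0$ upward, and then find $\psi$ by Fact~\ref{fact:kp}.

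\emph{Propagating the signal.} Now go from level $L$ downward. Arcs enter a copy only at its in-ports, so the values there determine the signal inside it. Each $\cN_i(a)$ has at most $Q^L=\hO(\nu)$ copies, and we push their in-port vectors together as one batch. This yields the signal at every node, and hence $Z^*$.

To find $\partial Z^*$, scan the $\hO(z\nu)$ arcs that lie outside the copies of level $0$. The arcs inside all copies of $\cN_0(a)$ are handled by one Boolean matrix product of the shape above. The total work is $\hO(z\nu^{\omega-1})$, and the depth is $h\operatorname{polylog}m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Clearly $\pi_s=0$ and $\pi_t=1$, and the entries of $\pi$ are multiples of $m^{-4}$. Vertices of $V$ have price zero, so bundles with $u_B\ge1$ have no excess. We consider only the other bundles.

Fix $\theta\in[0,1)$. Call an arc \emph{violated} if its excess is more than $\theta$, and call a vertex of $H$ \emph{expensive} if its price is more than $\theta/2$. Let $K_\kappa(\theta)$ be the total capacity of the expensive vertices of scale $\kappa$. Let $S_\kappa\subseteq V$ contain:
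\begin{itemize}
\item each $v$ for which $v^+_\kappa$ or $v^-_\kappa$ is expensive; and
\item for each expensive minor vertex of scale $\kappa$, the head of the type matched to its bundle.
\end{itemize}
Then $\sigma\kappa|S_\kappa|\le K_\kappa(\theta)$. Also $S_1=\emptyset$, since vertices of capacity above $1$ have price zero. We claim:
\begin{quote}
$(\ast)$ If $B$ is sampled at scale $\kappa$ and has no expensive minor vertex at that scale, then every violated arc $(v,w)\in B$ has both ends in $S_\kappa$.
\end{quote}
Indeed, the route $v\to v^+_\kappa\to w$ shows that $v^+_\kappa$ is expensive. If $B$ is not wide or is matched, its route through $w^-_\kappa$ shows that $w^-_\kappa$ is expensive. Otherwise, by maximality, the type of the arc is matched to another bundle with tail $v$. That bundle has a violated arc of the same type. So either its minor vertex or $w^-_\kappa$ is expensive, and in both cases $w\in S_\kappa$.

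Put $T_\kappa=\bigcap_{\kappa'\le\kappa}S_{\kappa'}$, with $T_{\kappa/2}=V$ for the smallest scale $\kappa$. Let $\cF_\kappa$ be the family of bundles that have a violated arc with both ends in $T_{\kappa/2}$, but none with both ends in $T_\kappa$. Since $T_1=\emptyset$, every bundle with a violated arc lies in some $\cF_\kappa$.

For a family $\cF$, let $\hat u_\kappa(\cF)$ be the sum of $\max(\kappa,u_B)$ over its members sampled at scale $\kappa$. By $(\ast)$, every sampled member of $\cF_\kappa$ has an expensive minor vertex. Hence
\[
\hat u_\kappa(\cF_\kappa)\le K_\kappa(\theta)/\sigma.
\]

For a fixed family, members with $u_B\ge\kappa$ contribute exactly $u_B$ to $\hat u_\kappa$. The others contribute $\kappa$ times independent Bernoulli variables of mean $u_B/\kappa$. A Chernoff bound gives, for every $a>0$,
\[
\Pr\big[u(\cF)>2\hat u_\kappa(\cF)+8\kappa a\big]\le e^{-a}.
\]
The family $\cF_\kappa$ is determined by $T_{\kappa/2}$, its subset $T_\kappa$, the restriction of $\pi$ to $T_{\kappa/2}$, and $\lfloor m^4\theta\rfloor$. When $|T_{\kappa/2}|=j\ge1$, it is therefore one of $m^{O(j)}$ families that can be listed before sampling. When $j=0$ it is empty. By a union bound, with high probability, for all $\lambda$, $\theta$ and $\kappa$,
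\[
u(\cF_\kappa)\le2K_\kappa(\theta)/\sigma+O(\kappa\,|T_{\kappa/2}|\log m).
\]
At the smallest scale, $\kappa|T_{\kappa/2}|\le1/m$. At the others, $\kappa|T_{\kappa/2}|\le2K_{\kappa/2}(\theta)/\sigma$. Summing over the scales,
\[
\sum_{B:\ \ex_B>\theta}u_B\ \le\ O\Big(\frac{\log m}{\sigma}\Big)\sum_\kappa K_\kappa(\theta)+O\Big(\frac{\log m}{m}\Big).
\]
Integrate over $\theta\in[0,1)$. The left side becomes the cost of $\pi$. On the right,
\[
\int_0^1\sum_\kappa K_\kappa(\theta)\,d\theta\le2\sum_vu_v\lambda_v\le2.
\]
The implied constants do not depend on $\sigma$. So the cost is at most $1/4$ once the constant in $\sigma$ is large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mw}]
Let $\alpha=1/(36q^4)$. We have $|\rho(P)|\le3q^2$, so
\[
\prod_{e\in P}(1+\alpha\rho_e)\le e^{\alpha\rho(P)}\le1+\alpha\rho(P)+9\alpha^2q^4,\qquad\sum_{e\in P}\ln(1+\alpha\rho_e)\ge\alpha\rho(P)-9\alpha^2q^3.
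\]
Each update therefore lowers $\mathrm{KL}(p^*\|p)$ by at least
\[
\alpha(\Ex_{p^*}\rho-\Ex_p\rho)-18\alpha^2q^4\ge\alpha/2.
\]
Initially $p$ is uniform on at most $m^{O(q)}$ walks, so the divergence is $O(q\log m)$. This bounds the number of updates.

For each $j\le q$ and each vertex, dynamic programming gives the total weight of the $j$-arc prefixes ending there and of the $j$-arc suffixes starting there. This takes $q$ parallel passes over the arcs. The totals give all arc loads. They also let us sample a walk one arc at a time, by binary search in prefix sums. The weights are exact rationals whose bit length is polynomial in $q$ and the input bit length, and hence is $\hO(1)$.
\end{proof}

\section{Missing proofs from Section~\ref{sec:round}}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:euler}]
Measure $x$ in units of $2^{-j}$, and call an arc \emph{odd} if it carries an odd number of units. Suppose that every vertex meets an even number of odd arcs. Ignoring directions, split the odd arcs into closed trails. Push one unit around each trail, in a direction that does not raise the objective. This preserves $Ax$ and nonnegativity, and makes every arc even. We can then double the unit.

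If $Ax$ is integral, the parity condition holds as long as the unit is less than $1$. An odd arc then has a non-integral value, and a push keeps it between its floor and its ceiling. So $j$ rounds prove the first part.

For the second part, begin each round by taking a spanning forest of the odd arcs. Using subtree sums modulo $2$, select a subforest with the same degree parities as the set of all odd arcs. Set aside one unit on each of its fewer than $2n$ arcs. The remainder satisfies the parity condition, so we can push and double the unit.

All arcs go from rows to columns, so pushing preserves the total mass. Hence nothing remains once the unit exceeds $\|x\|_1$, which takes $O(\log(2+2^j\|x\|_1))$ rounds. Let $x'$ be the sum of the amounts set aside.
\end{proof}

\end{document}
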